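# Average-Case Round Complexity of Distributed Matching with I.I.D. Weights on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices that share resources with their neighbors must be paired quickly, on a network that none of them sees in full. With adversarial edge weights and maximum degree $\Delta$, a constant fraction of the optimal matching costs $\Theta(\log\Delta/\log\log\Delta)$ communication rounds. This paper determines the cost when the topology is arbitrary and only the weights are random. We work in the randomized LOCAL model, draw nonnegative weights independently from any distribution $F$ with finite positive mean, and compare expected matching weights. For an explicit integer $\kappa=\kappa(F,\Delta)$, we prove that $O_\varepsilon(\kappa)$ rounds give a $1-\varepsilon$ fraction of the optimum when $F$ and $\Delta$ are known. In contrast, every algorithm with at most $\kappa/2-2$ rounds gets only an $O(1/\kappa)$ fraction on some network. The order of $\kappa$ is $\log\Delta/\log\log\Delta$ for bounded and exponential weights, $\sqrt{\log\Delta}\,\log\log\Delta$ for lognormal weights, and $\log\log\Delta$ for power laws. For a power-law tail of exponent $\alpha>1$ the threshold is sharp: the best guarantee rises from $\varepsilon$ to $1-\varepsilon$ within $O_{F,\varepsilon}(1)$ rounds of $\log_{\alpha/(\alpha-1)}\log\Delta$. Finally, one algorithm, given only $\varepsilon$ and a round budget, attains the optimal order for every $F$ with a finite moment of order greater than one.

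## 1 Introduction

In device-to-device (D2D) resource sharing, nearby users trade data, storage or computation over short-range links. Each possible pairing has a value, so the best allocation is a maximum weight matching. Since users move, the matching has to be recomputed often and from local information. Two quantities then matter: the fraction of the optimum that is obtained, and the number of rounds spent obtaining it.

Gao, Courcoubetis and Duan [1] proposed to measure both on average, with independent and identically distributed (i.i.d.) weights. For certain finitely supported distributions on lines, grids and Erdős–Rényi graphs, they found that distributed greedy matching does much better than its worst-case ratio of $1/2$. They also gave $O(\log n)$ bounds on its running time in sparse networks of $n$ users.

A platform can estimate the distribution of values, but it does not choose the topology. This raises the general question behind [1]: if the weights are i.i.d. and the network is arbitrary, how many rounds are needed to get close to the optimum? Kuhn, Moscibroda and Wattenhofer [2] proved that $\Omega(\log\Delta/\log\log\Delta)$ rounds are needed when all weights are equal. Their bound does not carry over to general distributions, because the high-degree nodes of their construction may draw very valuable edges.

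We answer the question for every distribution with finite positive mean. All results concern the LOCAL model, which does not limit message size, and the ratio of expectations used in [1]. The contributions are the following.

- *Tight round complexity for every distribution:* We define the ladder number $\kappa(F,\Delta)$ by an explicit inequality on the tail of $F$. When $F$ and $\Delta$ are known, $O_\varepsilon(\kappa)$ rounds give ratio $1-\varepsilon$ on every network, while $\kappa/2-2$ rounds cannot guarantee more than $180/\kappa$ (Theorem 1). The constants do not depend on $F$. Depending on the tail, $\kappa$ can be as large as the worst-case bound or as small as $\log^*\Delta$. It always tends to infinity with $\Delta$, so no such distribution allows a constant ratio in constant time on all networks.

- *A sharp threshold for power laws:* For tail exponent $\alpha>1$, we locate the transition from ratio $\varepsilon$ to ratio $1-\varepsilon$ up to an additive constant (Theorem 2). On networks with at most $n$ nodes it occurs at $(1+o(1))\log_{\alpha/(\alpha-1)}\log n$ rounds. Greedy matching misses this exponential speed-up. With Pareto weights it still needs $\Omega(\log\Delta/\log\log\Delta)$ iterations to guarantee a constant ratio (Proposition 6).

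- *Extension to unknown distributions:* One algorithm, whose only parameters are $\varepsilon$ and a budget $k$, has ratio $1-\varepsilon$ in $O_\varepsilon(k)$ rounds whenever $k\ge\max\{\kappa,\log\log\Delta\}$ (Theorem 3). This is the optimal order for every $F$ with a finite moment of order greater than one.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 treats general distributions, Section 5 power laws, and Section 6 unknown distributions. Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

Two lines of research are relevant: matching with random inputs, and the locality of distributed matching.

Besides [1], the greedy rule [3] has been analyzed with i.i.d. weights on regular graphs of large girth by Gamarnik and Goldberg [4]. Dyer and Frieze [5] showed that on general graphs a random edge order does not improve on the ratio $1/2$. These results concern one algorithm. Censor-Hillel, Dudeja and Giakkoupis [6] bypass distributed lower bounds on random subgraphs of a base graph, but their nodes know the base graph and may preprocess it. The smoothed analysis of [7] randomizes the topology. In our setting the topology is adversarial and unknown.

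In the worst case, the lower bound of [2] is $\Omega(\min\{\log\Delta/\log\log\Delta,\sqrt{\log n/\log\log n}\})$; a simpler proof appears in [8]. Its dependence on $\Delta$ is matched in [9] for $(2+\varepsilon)$-approximate weighted matching and $(1+\varepsilon)$-approximate unweighted matching. Harris [10] treats $(1+\varepsilon)$-approximate weighted matching. In terms of $n$, Davies-Peck [11] obtains a constant approximation in $O(\log n/(\log\log n)^2)$ rounds. On unweighted regular graphs, the number of rounds need only depend on $\varepsilon$ [12]. We know of no earlier result that determines how the round complexity on arbitrary networks depends on the weight distribution.

Several of our tools are borrowed. Proposition 1 is the ex ante relaxation familiar from mechanism design [13]. Our lower bound follows the principle of [2], which hides useful edges behind layers of increasing degree, and it removes cycles by random lifts as in [14]. Peeling by degree is used in [15], and sparsification by mutual marking in [16]. Lemma 2 combines short augmentations [17], weight classes [18] and the progress argument of [19], much as in [9]. We prove it only for completeness. What is new here is the choice of the degrees and peeling thresholds from $F$, and the proof that the resulting bounds meet.

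## 3 System Model and Problem Formulation

### 3.1 System Model for Distributed Matching

A network is a finite simple graph $G=(V,E)$ with at least one edge and distinct node identifiers. Its maximum degree is at most an integer $\Delta\ge2$. The edge weights $w_e\ge0$ are independent with common distribution $F$, whose mean $\mu$ satisfies $0<\mu<\infty$. We write $w(\cdot)$ for total weight and $\mathrm{OPT}(G)$ for the maximum weight of a matching. Logarithms are to base 2 unless indicated.

Initially a node knows its own identifier, those of its neighbors, and the weights of its edges. In each round it may send any message to each neighbor, and it may use random bits and unlimited computation. After $r$ rounds each node names a partner or none, and these choices must form a matching $M$. The output of a node is therefore determined by its *view*. This consists of the edges with an endpoint within distance $r$, their weights, and the identifiers and random bits of their endpoints. Our lower bounds also allow all nodes to know $F$, $\Delta$ and $|V|$.

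As in [1], the average performance ratio of an algorithm on $G$ is
$$PR(G)=\frac{\mathbb E\,w(M)}{\mathbb E\,\mathrm{OPT}(G)}.$$

### 3.2 Preliminaries on the Weight Distribution

Let $X$ have distribution $F$, and let $\bar F(s)=\Pr(X>s)$. For $x,y\ge0$ and $d\ge1$ define
$$\Pi(y)=\int_y^\infty\bar F(s)\,ds,\qquad \Psi(x)=\int_0^\infty\min\{x,\bar F(s)\}\,ds,\qquad \Phi(d)=d\,\Psi(1/d).$$
Thus $\Pi(y)=\mathbb E(X-y)_+$, and $\Phi(d)$ is the mean of the top $1/d$ fraction of the distribution.

The function $\Psi$ is continuous, nondecreasing and concave, with $\Psi(0)=0$. Hence $\Psi(cx)\le c\Psi(x)$ for $c\ge1$, and $\Phi$ is nondecreasing with $\Phi(1)=\mu$. Splitting the integral at $y$ gives
$$\Psi(x)\le xy+\Pi(y),\qquad\text{with equality if }x=\bar F(y).\tag{1}$$

Every event $A$ satisfies $\mathbb E[X\mathbf 1_A]\le\Psi(\Pr A)$. Consider $d$ edges at one node, and suppose that a random matching uses one of them with probability at most $\pi$. By concavity, their expected contribution to the matching is at most
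$$d\,\Psi(\pi/d).\tag{2}$$

### 3.3 Problem Statement and the Ladder Number

We seek the least number of rounds in which a given ratio can be guaranteed on all networks of maximum degree at most $\Delta$. The answer involves the following quantity.

**Definition 1.** A *ladder* of length $k\ge1$ is a sequence of reals $1\le d_0\le d_1\le\dots\le d_k\le\Delta$ such that
$$d_{j-1}\Psi(1/d_j)\le\frac{\Phi(d_0)}{k}\qquad(j=1,\dots,k).\tag{3}$$
The *ladder number* $\kappa(F,\Delta)$ is the greatest length of a ladder.

To interpret (3), give each user $d_{j-1}$ links to hubs of degree $d_j$. By (2), these links are worth at most $d_{j-1}\Psi(1/d_j)$ per user. A $d_0$-regular network is worth about $\Phi(d_0)$ per user. A ladder therefore describes $k$ layers of links that are ever more numerous but have little value.

The sequence $d_0=d_1=1$ shows that $\kappa\ge1$. Since $\Phi$ is nondecreasing, (3) forces $d_j\ge kd_{j-1}$, and so $\kappa^\kappa\le\Delta$. Since $\Psi(x)\to0$ as $x\to0$, ladders of any given length exist for large $\Delta$. Hence $\kappa(F,\Delta)\to\infty$ as $\Delta\to\infty$.

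## 4 Average-Case Analysis for General Weight Distributions

We first estimate the optimum. We then show that a long ladder defeats every fast algorithm, and that the absence of a long ladder yields a fast algorithm.

### 4.1 Average Performance Analysis of Optimal Matching

Define
$$L(G)=\max\Big\{\sum_{e\in E}\Psi(x_e):\ x\ge0,\ \sum_{e\ni v}x_e\le1\text{ for all }v\Big\}.$$

**Proposition 1.** *Every network satisfies $L(G)/8\le\mathbb E\,\mathrm{OPT}(G)\le L(G)$. Moreover, there are numbers $\lambda_v\ge0$ such that*
$$\sum_{v\in V}\lambda_v+\sum_{uv\in E}\Pi(\lambda_u+\lambda_v)=L(G).\tag{4}$$

See Appendix A for the proof. The numbers $\lambda_v$ depend on the whole network and are used only in the analysis.

### 4.2 Average Performance Limit of Fast Algorithms

We use the standard color refinement relations. All nodes are related by $\sim_0$. We write $u\sim_{s+1}v$ if some bijection from the neighbors of $u$ to those of $v$ maps each node to a $\sim_s$-related node. By induction, each $\sim_{s+1}$ is an equivalence relation that refines $\sim_s$.

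Let $H$ have maximum degree at most $a$, and let $b\ge a$. The *$(a,b)$-padding* of $H$ starts from $b$ disjoint copies of $H$. For every node $v$ of $H$ it adds $a-\deg_H(v)$ new nodes, called *hubs*, each adjacent to all $b$ copies of $v$. The copies then have degree $a$ and the hubs have degree $b$.

**Lemma 1.** *If $u\sim_s v$ in $H$, then every copy of $u$ and every copy of $v$ are $\sim_{s+1}$-related in the padding.*

Each padding thus hides the structure of $H$ for one more round. Repeating it gives the following bound.

**Proposition 2.** *Let $r\ge0$, let $1\le d_0\le\dots\le d_{r+2}\le\Delta$ be integers, and put*
$$\sigma=\frac1{\Phi(d_0)}\sum_{j=1}^{r+2}d_{j-1}\Psi(1/d_j).$$
*Every $r$-round algorithm has $PR(G)\le90\sigma$ on some network with maximum degree at most $\Delta$ and at most $\Delta^{3r+13}$ nodes.*

Both statements are proved in Appendix B.

### 4.3 Average Performance Analysis of Algorithm 1

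Our algorithm reduces the degree and then applies the following worst-case procedure, which is described in Appendix C.

**Lemma 2.** *Let $0<\eta<1$ and $D\ge16$. On graphs of maximum degree at most $D$ with arbitrary nonnegative weights, a matching of expected weight at least $(1-\eta)\mathrm{OPT}$ can be found in $O_\eta(\log D/\log\log D)$ rounds.*

A *level* is a number $z=2^i$ with $i\in\mathbb Z$. An edge has level $z$ if $z/2<w_e\le z$. Edges of weight zero are never kept.

A *schedule* with $m\ge0$ steps is a sequence $0<t_0\le\dots\le t_m$ with $t_m\ge\Delta$. To *peel* $G$, start with all nodes present. For $j=m,m-1,\dots,1$, simultaneously remove all present nodes with more than $t_{j-1}$ present neighbors. Just before step $j$, the present nodes induce a graph of maximum degree at most $t_j$. The final *residual graph* has maximum degree at most $t_0$.

Peeling ignores the weights. It also never uses $t_m$, so schedules that differ only in $t_m$ count as one entry in the lists below.

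**Algorithm 1:** Peeling and matching.

**Initialization:** Fix $\eta>0$, $D\ge1$ and, for each level, a list of at most $J$ schedules with at most $m$ steps each. Put $D_1=\lceil32D/\eta\rceil$ and $D_2=\lceil16JD_1/\eta\rceil$.

**Peeling phase:**

- Peel $G$ by every listed schedule, in parallel.

**Filtering phase:**

- Keep an edge of level $z$ if, for some schedule in the list of $z$, it lies in the residual graph and each endpoint has at most $D_1$ edges of level $z$ there. The kept edges form $G_1$.
- Each node marks its $D_2$ heaviest edges in $G_1$, or all of them if it has fewer. The edges marked by both endpoints form $G_2$.

**Matching phase:**

- Apply Lemma 2 to $G_2$, with accuracy $\eta$ and degree bound $D_2$.

A peeling run depends only on the integers $\min\{\lfloor t_j\rfloor,\Delta\}$, so there are finitely many distinct runs.

**Definition 2.** A family consisting of one schedule for each level is *$(\eta,D)$-admissible* if step $j$ at level $z$ can be given a positive integer label $\ell(z,j)$ so that the following hold.

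- **(A1)** At every level, $t_0\bar F(z/2)\le D$.
- **(A2)** At every level and step, $t_{j-1}\Pi(2^{\ell(z,j)+1}z)\ge z/\eta$.
- **(A3)** We have $\sum_\ell2^{-\ell}R_\ell\le\eta$, where $R_\ell=\sup_z\sum_{j:\,\ell(z,j)=\ell}t_j/t_{j-1}$.

Condition (A1) makes the residual graph sparse at its own level. Condition (A2) says that a removed node has so many edges that their expected excess over a much higher level is large. Its neighbors may be too valuable for it to collect this excess. Condition (A3) lets us charge the removal to those neighbors in that case.

**Proposition 3.** *Let $0<\eta<1/50$. Suppose that an $(\eta,D)$-admissible family can be selected from the lists. Then Algorithm 1 takes $m+O_\eta(\log D_2/\log\log D_2)$ rounds and has $PR(G)\ge1-50\eta$ on every network of maximum degree at most $\Delta$.*

Appendix D contains the proof. The next proposition connects the algorithm to the lower bound.

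**Proposition 4.** *For every integer $k>\kappa(F,\Delta)$ there is a $\big(1/k,(32k^2)^{6k}\big)$-admissible family whose schedules have at most $5k$ steps.*

The proof, in Appendix E, raises the thresholds at a rate allowed by (A2) and (A3). If this takes too many steps, the thresholds themselves contain a ladder of length $k$. If (A1) fails, a geometric progression below $t_0$ is such a ladder.

### 4.4 The Optimal Number of Rounds

**Theorem 1.** *Let $F$ be any distribution on $[0,\infty)$ with finite positive mean, let $\Delta\ge2$, and write $\kappa=\kappa(F,\Delta)$.*

*(a) For every $\varepsilon\in(0,1)$ there is an algorithm, depending on $F$, $\Delta$ and $\varepsilon$, that takes at most $C_\varepsilon\kappa$ rounds and has $PR(G)\ge1-\varepsilon$ on every network of maximum degree at most $\Delta$. The constant $C_\varepsilon$ depends only on $\varepsilon$.*

*(b) Every algorithm with at most $\kappa/2-2$ rounds has $PR(G)\le180/\kappa$ on some network of maximum degree at most $\Delta$.*

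We derive this in Appendix F. As $\Delta\to\infty$, every fixed ratio in $(0,1)$ therefore has round complexity $\Theta(\kappa)$. It remains to evaluate $\kappa$.

**Proposition 5.** *For fixed $F$ and $\Delta\to\infty$, the ladder number has the following order.*

| Distribution (tail as $s\to\infty$) | Order of $\kappa(F,\Delta)$ |
|---|---|
| Bounded, or $\bar F(s)\le\exp(-s^a)$ for some $a>0$ | $\log\Delta/\log\log\Delta$ |
| Lognormal | $\sqrt{\log\Delta}\,\log\log\Delta$ |
| $\bar F(s)=\Theta(s^{-\alpha})$ with $\alpha>1$ | $\log\log\Delta$ |
| $\bar F(s)=\Theta(1/(s\log^2s))$ | $\log^*\Delta$ |

*Moreover, $\kappa(F,\Delta)=\Omega(\log\log\Delta)$ whenever $\mathbb EX^p<\infty$ for some $p>1$.*

The calculations are in Appendix G. The first row includes the finitely supported distributions of [1]. On arbitrary networks, such weights give no asymptotic speed-up over the worst case in terms of $\Delta$.

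## 5 Average-Case Analysis for Power-Law Weights

Pareto values are mentioned in a remark of [1] on its simulations. For such tails we can count the rounds up to an additive constant.

### 5.1 A Sharp Threshold

**Theorem 2.** *Suppose that $\bar F(s)=\Theta(s^{-\alpha})$ as $s\to\infty$, with $\alpha>1$. Put $\theta=\alpha/(\alpha-1)$ and $r^*(\Delta)=\log_\theta\log\Delta$. For every $\varepsilon\in(0,1)$ there is $C=C(F,\varepsilon)$ with the following properties.*

*(a) Some algorithm that knows $F$ and $\Delta$ takes at most $r^*(\Delta)+C$ rounds and has $PR(G)\ge1-\varepsilon$ on every network of maximum degree at most $\Delta$.*

*(b) Every algorithm with at most $r^*(\Delta)-C$ rounds has $PR(G)\le\varepsilon$ on some such network.*

*For networks with at most $n$ nodes and $n$ large, the same statements hold with $r^*(n)+C$ rounds in (a) and $r^*(n)-C\log\log\log n$ rounds in (b).*

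The proof is in Appendix H. Both bounds come from the same exponent. A padding is cheap when it raises the degree from $d$ to somewhat more than $d^\theta$. One peeling step can lower a suitably normalized degree from somewhat less than $d^\theta$ to $d$.

### 5.2 Comparison with Greedy Matching

In each iteration of the greedy algorithm of [1], [3], every unmatched node proposes along its heaviest edge to an unmatched neighbor. Mutual proposals are matched.

**Proposition 6.** *Let $\bar F(s)=\min\{1,s^{-\alpha}\}$ with $\alpha>1$, and let $r=o(\log\Delta/\log\log\Delta)$. There are networks of maximum degree at most $\Delta$ on which the first $r$ greedy iterations have $PR(G)=o(1)$ as $\Delta\to\infty$.*

Appendix I gives the construction. Most of the value belongs to nodes that keep proposing to neighbors with better options. Greedy resolves these chains one layer at a time.

## 6 Extension to Unknown Weight Distributions

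Greedy matching needs no knowledge of $F$. Algorithm 1 can also do without it, because the schedules of Proposition 4 all come from a short list that does not depend on $F$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ and integer $k\ge1$ there is an algorithm, depending only on $\varepsilon$ and $k$, that takes $O_\varepsilon(k)$ rounds and has the following property. Whenever*
$$k\ge\max\{\kappa(F,\Delta),\ \log\log\Delta\},$$
*it has $PR(G)\ge1-\varepsilon$ under $F$ on every network of maximum degree at most $\Delta$.*

See Appendix J. If $F$ has a finite moment of order greater than one, Proposition 5 shows that a budget $k=O_F(\kappa)$ suffices. By Theorem 1(b), this order is optimal even among algorithms designed for $F$.

## 7 Conclusions

For i.i.d. weights with finite positive mean, the ladder number determines the order of the LOCAL round complexity of approximate matching on arbitrary networks. Light tails leave the worst-case bound in $\Delta$ intact. Power laws reduce it exponentially and produce a threshold of constant width.

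We have not optimized the dependence on $\varepsilon$, and we do not know whether the same bounds hold with short messages. It is also open whether knowledge of $F$ is needed when $\kappa=o(\log\log\Delta)$. A further direction is to treat weights determined by random values of the two endpoints, which makes adjacent edges dependent.

## References

[1] S. Gao, C. A. Courcoubetis and L. Duan, "Average-case analysis of greedy matching for large-scale D2D resource sharing," arXiv:2305.12862, 2023.

[2] F. Kuhn, T. Moscibroda and R. Wattenhofer, "Local computation: Lower and upper bounds," *J. ACM*, 2016.

[3] J.-H. Hoepman, "Simple distributed weighted matchings," arXiv:cs/0410047, 2004.

[4] D. Gamarnik and D. Goldberg, "Randomized greedy algorithms for independent sets and matchings in regular graphs: Exact results and finite girth corrections," *Combin. Probab. Comput.*, 2010.

[5] M. Dyer and A. Frieze, "Randomized greedy matching," *Random Struct. Algorithms*, 1991.

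[6] K. Censor-Hillel, A. Dudeja and G. Giakkoupis, "Distributed stochastic graph algorithms," arXiv:2605.21248, 2026.

[7] D. Dey, F. Dufoulon, W. K. Moses Jr. and G. Pandurangan, "Smoothed analysis for distributed MIS," arXiv:2611.16302, 2026.

[8] C. Coupette and C. Lenzen, "A breezing proof of the KMW bound," *SOSA*, 2021.

[9] R. Bar-Yehuda, K. Censor-Hillel, M. Ghaffari and G. Schwartzman, "Distributed approximation of maximum independent set and maximum matching," *PODC*, 2017.

[10] D. G. Harris, "Distributed local approximation algorithms for maximum matching in graphs and hypergraphs," *SIAM J. Comput.*, 2020.

[11] P. Davies-Peck, "Distributed approximate maximum matching and minimum vertex cover via generalized graph decomposition," arXiv:2605.13264, 2026.

[12] S. Khoury, M. Purohit, A. Schild and J. R. Wang, "On the randomized locality of matching problems in regular graphs," *DISC*, 2025.

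[13] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM J. Comput.*, 2014.

[14] A. Balliu, M. Ghaffari, F. Kuhn and D. Olivetti, "Node and edge averaged complexities of local graph problems," *PODC*, 2022.

[15] M. Parnas and D. Ron, "Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms," *Theor. Comput. Sci.*, 2007.

[16] S. Solomon, "Local algorithms for bounded degree sparsifiers in sparse graphs," *ITCS*, 2018.

[17] S. Hougardy and D. E. Vinkemeier, "Approximating weighted matchings in parallel," *Inf. Process. Lett.*, 2006.

[18] Z. Lotker, B. Patt-Shamir and A. Rosén, "Distributed approximate matching," *SIAM J. Comput.*, 2009.

[19] R. Bar-Yehuda, K. Censor-Hillel and G. Schwartzman, "A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds," *J. ACM*, 2017.

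## Appendix A: Proof of Proposition 1

Let $x_e$ be the probability that $e$ belongs to the optimal matching, with ties broken by a fixed rule. This vector is feasible, so $\mathbb E\,\mathrm{OPT}\le\sum_e\Psi(x_e)\le L(G)$.

Conversely, let $x$ attain $L(G)$. Represent $w_e=Q(U_e)$, where $Q$ is nonincreasing and the $U_e$ are independent and uniform on $(0,1)$. Then $\mathbb E[w_e\mathbf 1\{U_e\le y\}]=\Psi(y)$ for $0\le y\le1$. Call $e$ active if $U_e\le x_e/4$, and match every active edge that meets no other active edge. Independently of $U_e$, no edge adjacent to $e$ is active with probability at least $1/2$. Hence
$$\mathbb E\,\mathrm{OPT}\ge\tfrac12\sum_e\Psi(x_e/4)\ge L(G)/8.$$

The program defining $L(G)$ is concave and strictly feasible. Lagrangian duality gives $\lambda\ge0$ with
$$L(G)=\sum_v\lambda_v+\sum_{uv\in E}\sup_{x\ge0}\big(\Psi(x)-x(\lambda_u+\lambda_v)\big).$$
By (1), each supremum equals $\Pi(\lambda_u+\lambda_v)$. ∎

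## Appendix B: Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** We use induction on $s$. For $s=0$, all copies have degree $a$, so they are $\sim_1$-related.

Let $s\ge1$ and $u\sim_s v$ in $H$. There is a bijection between their neighbors in $H$ that preserves $\sim_{s-1}$. By induction, it gives a bijection between the non-hub neighbors of the two copies that preserves $\sim_s$.

The nodes $u$ and $v$ have the same degree in $H$, so they have equally many hubs. Since $u\sim_{s-1}v$, all their copies are $\sim_s$-related by induction. Each of their hubs has exactly $b$ neighbors, all of them such copies. These hubs are therefore $\sim_{s+1}$-related, and hence $\sim_s$-related. Pairing the hubs arbitrarily completes the required bijection. ∎

**Proof of Proposition 2.** We may assume $\sigma\le1$, since otherwise a single edge suffices.

**Step 1: the padded graph.** Let $H_1$ be the disjoint union of $d_1$ copies of $K_{d_0,d_0}$ and one star with $d_1$ leaves. It has maximum degree $d_1$, at most $4d_0d_1$ nodes and at most $2d_0^2d_1$ edges. For $j=1,\dots,r+1$, let $H_{j+1}$ be the $(d_j,d_{j+1})$-padding of $H_j$.

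Put $H=H_{r+2}$ and $P=d_0d_1\cdots d_{r+2}$. Call the nodes and edges in the copies of $H_1$ the *core*. By Lemma 1, all core nodes of $H$ are $\sim_{r+1}$-related.

We have $|V(H_{j+1})|\le d_{j+1}(1+d_j/d_{j+1})|V(H_j)|$. Also $\sum_jd_j/d_{j+1}\le\sigma\le1$, because $\Phi$ is nondecreasing. Therefore $|V(H_j)|\le4e\,d_0\cdots d_j\le11d_0\cdots d_j$. This gives the following counts in $H$.

- There are at most $2d_0P$ core edges. Exactly $d_0P$ of them come from the $d_1$ copies of $K_{d_0,d_0}$ in $H_1$.
- There are at most $11Pd_j/d_{j+1}$ copies of the hubs added in forming $H_{j+1}$. Each was created with $d_{j+1}$ edges, and every non-core edge arises in this way.

**Step 2: removing short cycles.** Put $N=\Delta^{2r+6}$. Form $G$ by replacing every node of $H$ with $N$ nodes, and every edge with an independent uniformly random perfect matching between the two corresponding sets. Assign identifiers by a uniformly random permutation. The number of nodes is fixed and is at most $11PN\le\Delta^{3r+13}$.

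Call a node of $G$ *clean* if its non-backtracking walks of length at most $r+1$ have distinct endpoints. There are at most $S=\Delta^{r+2}$ such walks. Expose them in breadth-first order. Until an endpoint is repeated, each step follows an unexposed edge, whose other end is uniform among at least $N-S$ nodes. A given node is therefore not clean with probability at most $S^2/(N-S)\le1/\Delta$.

The unlabeled view of a clean node is the tree of non-backtracking walks of length at most $r+1$ from its image in $H$.

**Step 3: all core edges look alike.** Let $uv$ and $u'v'$ be core edges of $H$. We construct an isomorphism between the walk trees of $u$ and $u'$ that maps $v$ to $v'$. We proceed by depth, and maintain that corresponding walks of length $h$ end at $\sim_{r+1-h}$-related nodes.

For $h\le r$, the neighbors of two such ends admit a bijection that preserves $\sim_{r-h}$. If $h\ge1$, the two predecessors are $\sim_{r-h}$-related. After at most one swap, the bijection therefore pairs them, and it restricts to a bijection of the children. If $h=0$, we use the swap to pair $v$ with $v'$. This gives the isomorphism.

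The joint law of the weights, identifiers and random bits is invariant under these isomorphisms. Hence there is one number $\pi$ with the following property: in every lift, a clean core node selects any given one of its core edges with probability $\pi$. Some lift has a clean star center, which has $d_1$ core edges. Thus $\pi\le1/d_1$. Averaging over the lift, every core edge is matched with probability at most $1/d_1+1/\Delta\le2/d_1$.

**Step 4: comparing the values.** Each core edge contributes at most $\Psi(2/d_1)\le2\Psi(1/d_1)$. By (2), the edges created with a hub of $H_{j+1}$ contribute at most $d_{j+1}\Psi(1/d_{j+1})$ for each copy of that hub in $G$. Hence
$$\mathbb E\,w(M)\le NP\Big(4d_0\Psi(1/d_1)+11\sum_{j=1}^{r+1}d_j\Psi(1/d_{j+1})\Big)\le11NP\,\Phi(d_0)\,\sigma.$$
Some fixed lift and identifier assignment satisfy the same bound.

In every lift, put $x_e=1/d_0$ on the $Nd_0P$ edges above the copies of $K_{d_0,d_0}$. This shows that $L(G)\ge NP\,\Phi(d_0)$. Proposition 1 now gives $PR(G)\le88\sigma$. ∎

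## Appendix C: Proof of Lemma 2

**Step 1: fractional packing.** Consider a collection of node sets, each of size at most $f$, with every node in at most $B$ sets, where $B\ge16$. We compute numbers $x_A\ge0$ such that every *load* $\sum_{A\ni v}x_A$ is at most 1 and every set contains a node of load at least $1/2$.

Put $\gamma=\lceil\sqrt{\log B}\rceil$. Initially $x_A=0$, and every set is active with increment $1/(2B)$. The *speed* of a node is the sum of the increments of its active sets. Repeat the following.

1. Add the increment of each active set $A$ to $x_A$.
2. Deactivate every set that contains a node of load at least $1/2$.
3. Multiply by $\gamma$ the increment of every active set whose nodes all have speed at most $1/(2\gamma)$.

Speeds stay at most $1/2$, so loads stay at most 1. An increment is multiplied at most $\log_\gamma B$ times. Whenever the increment of an active set is not multiplied, one of its nodes gains load more than $1/(2\gamma)$ in the next repetition. This happens at most $\gamma$ times for each of its nodes. All sets are therefore inactive after $\log_\gamma B+f\gamma+1=O_f(\log B/\log\log B)$ repetitions.

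**Step 2: weighted packing.** Suppose that the sets have positive gains, and let $\Gamma$ be the largest total gain of disjoint sets. Round the gains down to powers of $b=2f+1$, and run Step 1 on each class in parallel. Within a class, any collection of disjoint sets has at most $2f\sum_Ax_A$ members, since each contains a node of load at least $1/2$.

Select each set independently with probability $x_A/(2f)$. A selected set *survives* if it meets no other selected set of its class. This has conditional probability at least $1/2$. The survivors therefore have expected rounded gain at least $\Gamma/(8f^2b)$.

Now discard every survivor that meets a survivor of a higher class. A survivor of rounded gain $b^i$ meets at most $f$ survivors in each lower class. Their total rounded gain is at most $fb^i/(b-1)=b^i/2$. The remaining sets are thus disjoint and have expected gain at least $c\Gamma$, where $c=1/(16f^2b)$.

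**Step 3: augmentation.** Put $h=\lceil2/\eta\rceil$ and $f=6h$. An *augmentation* of a matching $M$ is an alternating path or cycle on at most $f$ nodes that contains every edge of $M$ touching it. Its gain is the change in $w(M)$ when it is flipped. Node-disjoint augmentations can be flipped simultaneously.

Let $M^*$ be optimal. In each component of $M\triangle M^*$, divide the edges of $M^*$ into consecutive blocks of $h$ edges, with at most one shorter block. Delete the lightest edge of every full block. The deleted weight is at most $\mathrm{OPT}/h$. Each remaining piece has at most $3h-3$ edges of $M^*$, so it is an augmentation. These pieces are disjoint, and their total gain is at least $(1-1/h)\mathrm{OPT}-w(M)$.

Start with $M=\emptyset$. In each phase, apply Step 2 to the augmentations of positive gain, with $B=2f^2D^f$, and flip those obtained. Each step on these sets is simulated in $O(f)$ rounds. After $i$ phases, the expectation of $(1-1/h)\mathrm{OPT}-w(M)$ is at most $(1-c)^i\mathrm{OPT}$. Taking $i=\lceil c^{-1}\ln h\rceil$ gives $\mathbb E\,w(M)\ge(1-2/h)\mathrm{OPT}\ge(1-\eta)\mathrm{OPT}$. ∎

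## Appendix D: Proof of Proposition 3

Peeling and filtering take at most $m+2$ rounds, and $G_2$ has maximum degree at most $D_2$. Lemma 2 then gives the running time.

Fix the admissible family, write $L=L(G)$, and take $\lambda$ from (4). Let $S_z$ be the set of nodes removed by the schedule of level $z$. These sets do not depend on the weights. Let $p_v$ be the largest $z$ with $v\in S_z$, or 0 if there is none. A largest such level exists, because a removal requires $t_{j-1}<\Delta$, and then (A2) gives $z\le\eta\mu\Delta$. We repeatedly use that the levels $z\le y$ sum to at most $2y$.

**Step 1: removals are cheap.** We show that
$$\sum_vp_v\le5\eta L.\tag{5}$$
Suppose that $p_v=z>0$ and that $v$ is removed at step $j$ of level $z$. Put $\ell=\ell(z,j)$ and $y=2^\ell z$. At that step $v$ has more than $t_{j-1}$ present neighbors. There are three cases.

*Case 1: $\lambda_v\ge y$.* Since $R_\ell\ge1$, (A3) gives $2^{-\ell}\le\eta$. Hence $p_v\le\eta\lambda_v$.

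*Case 2: $\lambda_v<y$, and at least half of the present neighbors $u$ have $\lambda_u<y$.* By (A2),
$$\sum_{u:\,uv\in E}\Pi(\lambda_u+\lambda_v)\ge\tfrac12t_{j-1}\Pi(2y)\ge\frac{p_v}{2\eta}.$$
Every edge has two ends, so these nodes contribute at most $4\eta\sum_{uv\in E}\Pi(\lambda_u+\lambda_v)$ in total.

*Case 3: neither of the above holds.* Then more than $t_{j-1}/2$ present neighbors $u$ have $\lambda_u\ge y$. Each such $u$ has at most $t_j$ present neighbors. For fixed $(z,j)$, the number of nodes in this case is thus at most $2(t_j/t_{j-1})\,|\{u:\lambda_u\ge2^\ell z\}|$. Summing over $(z,j)$, their contribution is at most
$$\sum_u\sum_\ell\ \sum_{z\le2^{-\ell}\lambda_u}2zR_\ell\le4\sum_u\lambda_u\sum_\ell2^{-\ell}R_\ell\le4\eta\sum_u\lambda_u.$$

Adding the three cases and using (4) proves (5).

**Step 2: the residual graphs are light.** We show that
$$\sum_zz\,\bar F(z/2)\,|E(G-S_z)|\le16DL.\tag{6}$$
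First consider the pairs $(z,e)$ in which $e$ has an endpoint $v$ with $\lambda_v\ge z/8$. By (A1), each such $v$ accounts for at most $zD$ at level $z$. These pairs contribute at most $16D\sum_v\lambda_v$.

Every other pair $(z,uv)$ has $\lambda_u+\lambda_v<z/4$. We have $z\bar F(z/2)\le4\int_{z/4}^{z/2}\bar F(s)\,ds$, and these intervals do not overlap. So the edge $uv$ contributes at most $4\Pi(\lambda_u+\lambda_v)$ over all such levels. Now (4) gives (6).

**Step 3: the loss in $G_1$.** Let $N_{v,z}$ be the number of edges of level $z$ at $v$ in $G-S_z$. Consider an edge of level $z$ in an optimal matching that is missing from $G_1$. One of its endpoints $v$ either lies in $S_z$ or has $N_{v,z}>D_1$. The weight of the edge is at most $p_v$ in the first case and at most $zN_{v,z}/D_1$ in the second. Each node is charged at most once, so
$$\mathrm{OPT}(G)-\mathrm{OPT}(G_1)\le\sum_vp_v+\frac1{D_1}\sum_{v,z}zN_{v,z}.$$
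By (5) and (6), the right side has expectation at most $5\eta L+32DL/D_1\le6\eta L$. Proposition 1 gives $\mathbb E\,\mathrm{OPT}(G_1)\ge(1-48\eta)\,\mathbb E\,\mathrm{OPT}(G)$.

**Step 4: the loss in $G_2$.** In $G_1$, each node has at most $JD_1$ edges of each level. Build a matching of $G_1$ greedily, in order of decreasing weight. Every edge of $G_1$ meets a matched edge $e$ of at least its weight. If $e$ has level $z$, the edges charged to it weigh at most $2\cdot JD_1\cdot2z\le8JD_1w_e$ in total. Hence $w(G_1)\le8JD_1\mathrm{OPT}(G_1)$.

An edge that $v$ does not mark weighs at most $1/D_2$ times the total weight at $v$. Therefore
$$\mathrm{OPT}(G_1)-\mathrm{OPT}(G_2)\le2w(G_1)/D_2\le\eta\,\mathrm{OPT}(G_1).$$
With Lemma 2, we obtain $PR(G)\ge(1-48\eta)(1-\eta)^2\ge1-50\eta$. ∎

## Appendix E: Proof of Proposition 4

Here "power of two" means a member of $\{1,2,4,\dots\}$. Let $\ell_*$ be the least power of two for which $\beta=2^{\ell_*/2}$ is at least $32k^2$. Then $\beta\le(32k^2)^2$.

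Fix a level $z$, and put $q=\bar F(z/2)$ and $y_*=2^{\ell_*+1}z=2\beta^2z$. If $q=0$, take $t_0=\Delta$ and no steps. Assume from now on that $q>0$. The equality case of (1) gives
$$\Phi(d)\ge\Phi(1/q)\ge z/2\qquad\text{for all }d\ge1/q.\tag{7}$$

**Step 1: the schedule.** Let $t_0$ be the least power of two $t<\Delta$ such that
$$tq\ge1\quad\text{and}\quad t\,\Pi(y_*)\ge kz.\tag{8}$$
If there is none, take $t_0=\Delta$ and no steps.

Otherwise, for $t\ge t_0$, let $\ell(t)$ be the largest power of two $\ell$ with $t\,\Pi(2^{\ell+1}z)\ge kz$. It is finite because $\Pi(y)\to0$ as $y\to\infty$. It is at least $\ell_*$ and is nondecreasing in $t$. Define
$$\ell(z,j)=\ell(t_{j-1}),\qquad t_j=2^{\ell(z,j)/2}\,t_{j-1},\tag{9}$$
and stop at the first $m$ with $t_m\ge\Delta$. Condition (A2) holds with $\eta=1/k$ by construction.

**Step 2: there are at most $5k$ steps.** Suppose that $m>5k$, so that $t_{5k}<\Delta$. Put $d_i=t_{5i}$ for $0\le i\le k$. Fix $i\ge1$, and put $t=t_{5i-4}$, $\ell=\ell(t)$ and $y=2^{2\ell+1}z$.

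The maximality of $\ell$ gives $t\,\Pi(y)<kz$. By (9), $d_{i-1}\le t/\beta$ and $d_i\ge2^{2\ell}t$. Using (1) and (7),
$$d_{i-1}\Psi(1/d_i)\le\frac t\beta\Big(\frac{y}{d_i}+\Pi(y)\Big)\le\frac{(k+2)z}{\beta}\le\frac z{2k}\le\frac{\Phi(d_0)}k.$$
So the $d_i$ form a ladder of length $k>\kappa$, a contradiction.

**Step 3: condition (A3).** Step 2 gives $R_\ell\le5k\,2^{\ell/2}$, and only powers of two $\ell\ge\ell_*$ occur. Hence $\sum_\ell2^{-\ell}R_\ell\le10k/\beta\le1/k$.

**Step 4: condition (A1).** Suppose that $t_0q>\beta^{3k}$. There is a power of two $t$ with $t_0/2\le t<t_0$, and it satisfies $tq>1$. Under either definition of $t_0$, this $t$ must violate the second part of (8). Hence $t_0\Pi(y_*)<2kz$.

Put $d_i=\beta^{3i}/q$ for $0\le i\le k$. Then $d_0\ge1$ and $d_k<t_0\le\Delta$. By (1) and (7),
$$d_{i-1}\Psi(1/d_i)\le\frac{y_*+t_0\Pi(y_*)}{\beta^3}\le\frac{4z}\beta\le\frac z{2k}\le\frac{\Phi(d_0)}k.$$
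This is again a ladder of length $k$, a contradiction. Therefore $t_0q\le\beta^{3k}\le(32k^2)^{6k}$. ∎

## Appendix F: Proof of Theorem 1

(a) Put $\eta=\varepsilon/50$ and $k=\max\{\kappa+1,\lceil1/\eta\rceil\}$. The family of Proposition 4 is $(\eta,D)$-admissible with $D=(32k^2)^{6k}$. Apply Proposition 3 with $J=1$. Since $\log D_2=O_\varepsilon(k\log k)$, the number of rounds is $5k+O_\varepsilon(k)=O_\varepsilon(\kappa)$.

(b) Let the algorithm take $r$ rounds, so that $2(r+2)\le\kappa$. Take a ladder $d_0,\dots,d_\kappa$, and put $d'_j=\lfloor d_{2j}\rfloor$ for $0\le j\le r+2$. We have $d'_j\ge d_{2j}/2$, $d_{2j-2}\le d_{2j-1}/\kappa$ and $\Phi(d'_0)\ge\Phi(d_0)/2$. Therefore
$$d'_{j-1}\Psi(1/d'_j)\le\frac2\kappa\,d_{2j-1}\Psi(1/d_{2j})\le\frac{4\Phi(d'_0)}{\kappa^2}.$$
Proposition 2 applies with $\sigma\le4(r+2)/\kappa^2\le2/\kappa$. ∎

## Appendix G: Proof of Proposition 5

Constants in this appendix may depend on $F$, and $\Delta$ is large.

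**Light tails.** By (1), $\Phi(d)\le y+d\,\Pi(y)$. Taking $y$ to be a suitable power of $\log\Delta$ gives $\Phi(\Delta)\le(\log\Delta)^{O(1)}$. Put $\rho=\Phi(\Delta)\log\Delta/\mu$ and $k=\lfloor\log\Delta/\log\rho\rfloor$. The sequence $d_j=\rho^j$ satisfies
$$d_{j-1}\Psi(1/d_j)=\Phi(d_j)/\rho\le\mu/\log\Delta\le\mu/k.$$
So it is a ladder. The matching upper bound follows from $\kappa^\kappa\le\Delta$.

**Lognormal weights.** Scaling does not change $\kappa$, so let $X=e^{aZ}$ with $a>0$ and $Z$ standard normal. Then $\Psi(\Pr(Z>s))=e^{a^2/2}\Pr(Z>s-a)$. The normal tail estimate gives $\ln\Phi(d)=a\sqrt{2\ln d}+O(1)$ for all $d\ge1$.

Write $\Lambda=\ln\Delta$, $u_j=\ln d_j$ and $g_j=u_j-u_0$. Condition (3) reads
$$g_j-g_{j-1}\ge\ln k+a\sqrt2\,(\sqrt{u_j}-\sqrt{u_0})+O(1).$$
For large $k$ it implies $g_j-g_{j-1}\ge1+ag_j/\sqrt{2\Lambda}$. Hence $\Lambda\ge g_k\ge(1+a/\sqrt{2\Lambda})^{k-1}$, and $k=O(\sqrt\Lambda\ln\Lambda)$.

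Conversely, take $u_0=\Lambda/2$, $k=\lfloor\sqrt\Lambda\ln\Lambda/(8a)\rfloor$ and
$$g_j=\frac{g_{j-1}+2\ln\Lambda}{1-a/\sqrt\Lambda}.$$
The condition holds because $\sqrt{u_j}-\sqrt{u_0}\le g_j/\sqrt{2\Lambda}$. Also $g_k\le2k\Lambda^{1/4}\ln\Lambda\le\Lambda/2$, so $d_k\le\Delta$.

**A finite moment of order $p>1$.** Put $p'=p/(p-1)$. Hölder's inequality gives $\Psi(1/d)\le C\mu\,d^{-1/p'}$ for some $C\ge2$. The sequence $d_0=1$, $d_j=(Ckd_{j-1})^{p'}$ satisfies (3), and $\log d_k=O((p')^k\log(Ck))$. Thus $\kappa=\Omega(\log\log\Delta)$.

**Power laws.** The previous paragraph gives the lower bound. Here $\Psi(1/d)=\Theta(d^{-1/\theta})$ with $\theta=\alpha/(\alpha-1)$. For large $k$, (3) therefore forces $d_j/d_0\ge(2d_{j-1}/d_0)^\theta$. Hence $\theta^k\le\log\Delta$.

**The tail $1/(s\log^2s)$.** Integration gives $\Psi(1/d)=\Theta(1/\ln(ed))$. For large $k$, (3) forces $\ln(ed_j)\ge2(d_{j-1}/d_0)\ln(ed_0)$, and so $\ln(d_j/d_0)\ge d_{j-1}/d_0$. Hence $k=O(\log^*\Delta)$. Conversely, for a large constant $C$, the sequence $d_0=1$, $d_j=\exp(Ckd_{j-1})$ satisfies (3) and has $\log^*d_k=O(k)$. ∎

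## Appendix H: Proof of Theorem 2

(a) Put $\eta=\varepsilon/50$ and $q_z=\bar F(z/2)>0$. On $(0,\infty)$, the tail $\bar F(s)$ is within constant factors of $\min\{1,s^{-\alpha}\}$. Also $\Pi(y)\ge y\bar F(2y)$. So there is $c=c(F)\in(0,1]$ such that
$$\Pi(2^{\ell+1}z)\ge c\,2^{-(\alpha-1)\ell}\,z\,q_z$$
for all levels $z$ and all $\ell\ge1$.

Put $b=\alpha+\log(1/\eta)$ and $m=\lceil r^*(\Delta)\rceil$. At level $z$ use
$$\ell_j=\lceil b(\theta^j+j+\alpha)\rceil,\qquad t_{j-1}=\frac{2^{(\alpha-1)\ell_j}}{c\,\eta\,q_z}\qquad(j=1,\dots,m+1),$$
and give step $j$ the label $\ell_j$. This is a schedule, because $t_m\ge2^{\alpha\theta^m}\ge\Delta$. Condition (A2) holds by the choice of $c$. Condition (A1) holds with $D=2^{(\alpha-1)\ell_1}/(c\eta)$, which depends only on $F$ and $\varepsilon$.

The labels are distinct and are the same at every level. Since $(\alpha-1)\theta=\alpha$,
$$(\alpha-1)\ell_{j+1}-\alpha\ell_j\le\alpha-b(j+1).$$
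It follows that
$$\sum_\ell2^{-\ell}R_\ell=\sum_{j=1}^m2^{(\alpha-1)\ell_{j+1}-\alpha\ell_j}\le2^{\alpha-b}=\eta,$$
which is (A3). Proposition 3 with $J=1$ gives ratio $1-\varepsilon$ in $r^*(\Delta)+O_{F,\varepsilon}(1)$ rounds. For networks with at most $n$ nodes, take $\Delta=n$.

(b) We have $\Psi(1/d)\le C_0\mu\,d^{-1/\theta}$ for some $C_0=C_0(F)\ge1$. Put $b'=\log(90C_0/\varepsilon)$, and define
$$a_0=0,\qquad a_j=\lceil\theta(a_{j-1}+b'+j)\rceil,\qquad d_j=2^{a_j}.$$
Then $d_{j-1}\Psi(1/d_j)\le C_0\mu\,2^{-b'-j}$. So $90\sigma\le\varepsilon$ in Proposition 2, for every $r$. Moreover,
$$\theta^{-j}a_j\le\sum_{i\ge1}\theta^{-i}\big(\theta(b'+i)+1\big)=:C_1<\infty.$$
Proposition 2 therefore applies whenever $C_1\theta^{r+2}\le\log\Delta$. This holds if $r\le r^*(\Delta)-C$ and $C$ is large enough.

For the bound in $n$, apply Proposition 2 with $\Delta=d_{r+2}$. The logarithm of the number of nodes is at most $(3r+13)C_1\theta^{r+2}$. For large $C$ and $n$, this is at most $\log n$ whenever $r\le r^*(n)-C\log\log\log n$. ∎

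## Appendix I: Proof of Proposition 6

Rescale the weights so that $\mu=1$. Then $\Psi(x)=x^{1-1/\alpha}$ for $0\le x\le1$. Let $\Delta$ be large, and let $s$ be the least integer for which $\beta=2^s$ satisfies $\beta^{\alpha-1}\ge\log^2\Delta$. Put
$$h=\Big\lfloor\frac{\log\Delta}{\alpha s}\Big\rfloor,\qquad f_i=2^{\lfloor\alpha s(h+1-i)\rfloor},\qquad b_i=f_i/\beta\qquad(i=1,\dots,h).$$
Thus $h=\Theta(\log\Delta/\log\log\Delta)$ and $f_{i+1}/b_i\le2\beta^{1-\alpha}$.

**Step 1: the network.** Take layers $V_0,\dots,V_h$ with $|V_i|=\beta^if_1$. Cover $V_{i-1}\cup V_i$ by disjoint complete bipartite graphs, each with $b_i$ nodes in $V_{i-1}$ and $f_i$ nodes in $V_i$. A node of $V_i$ then has $b_i$ backward edges if $i\ge1$, and $f_{i+1}$ forward edges if $i<h$. All degrees are at most $f_1\le\Delta$.

With $Y=\beta^hf_1$, we have $Y/2\le|V_{i-1}|f_i^{1/\alpha}\le Y$. The vector that equals $1/(2f_i)$ on the edges between $V_{i-1}$ and $V_i$ is feasible. It gives $L(G)\ge hY/4$, so $\mathbb E\,\mathrm{OPT}\ge hY/32$.

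**Step 2: most nodes wait.** Fix $v_0\in V_i$ with $2r\le i<h$. For $0\le j<2r$, let $v_{j+1}$ be the other end of the heaviest backward edge of $v_j$.

Expose the backward edges of $v_0,v_1,\dots$ in turn. The $b_{i-j}$ backward weights of $v_j$ are then fresh. So are its forward weights, except, for $j\ge1$, the weight of $v_{j-1}v_j$, which is a maximum of $b_{i-j+1}$ independent weights. By symmetry, the heaviest edge at $v_j$ is a forward edge with probability at most
$$\frac{f_{i-j+1}+b_{i-j+1}}{b_{i-j}}\le4\beta^{1-\alpha}.$$
Since $r\le\log\Delta$, the following holds except with probability at most $\pi=8/\log\Delta$: for every $j<2r$, the edge $v_jv_{j+1}$ is the heaviest at $v_j$.

On this event, $v_0,\dots,v_{2r-2t}$ are unmatched after $t\le r$ iterations. Indeed, if $v_j,v_{j+1},v_{j+2}$ are unmatched at the start of an iteration, then $v_j$ proposes to $v_{j+1}$, which proposes to $v_{j+2}$. So $v_j$ stays unmatched. Thus $v_0$ is matched within $r$ iterations with probability at most $\pi$.

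**Step 3: the ratio.** Charge each matched edge to its endpoint in the earlier layer. By (2), each layer $V_i$ with $i<2r$ collects at most $Y$ in expectation. Each other layer collects at most $Y\pi^{1-1/\alpha}$. Hence
$$PR(G)\le\frac{64r}h+32\,\pi^{1-1/\alpha}=o(1).\qquad∎$$

## Appendix J: Proof of Theorem 3

Put $\eta=\varepsilon/50$, and replace $k$ by $\max\{k+1,\lceil1/\eta\rceil\}$. This changes $k$ by a factor $O_\varepsilon(1)$. Every pair $(F,\Delta)$ covered by the theorem now satisfies $k>\kappa(F,\Delta)$ and $\Delta\le2^{2^k}$.

Use the same list at every level. It contains the schedule with no steps. It also contains every sequence $(t_0,\dots,t_{m-1})$ with $1\le m\le5k$ that has the following two properties.

- We have $t_0=2^i$ for an integer $0\le i<2^k$.
- The numbers $\log(t_j/t_{j-1})$, for $1\le j<m$, form a nondecreasing sequence in $\{1,2,4,\dots,2^{k-1}\}$.

There are $\binom{6k-1}{k}$ nondecreasing sequences of length at most $5k-1$ in a set of size $k$. The list therefore has at most $1+2^k\binom{6k-1}{k}\le2^{7k}$ entries.

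Run Algorithm 1 with these lists, $J=2^{7k}$ and $D=(32k^2)^{6k}$. All its parameters depend only on $k$ and $\varepsilon$. Since $\log D_2=O_\varepsilon(k\log k)$, it takes $O_\varepsilon(k)$ rounds.

Consider any schedule constructed in Appendix E that has at least one step. Its first threshold is a power of two, and $t_{m-1}<\Delta\le2^{2^k}$. By (9), the logarithms of its successive ratios are nondecreasing powers of two. So it belongs to the list. An $(\eta,D)$-admissible family can therefore be selected from the lists, and Proposition 3 gives $PR(G)\ge1-\varepsilon$. ∎
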